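\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\divD}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}

\title{Privacy Amplification by Mixing, One Event at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing the output of a differentially private mechanism through a Markov operator can improve its privacy. A theorem of Balle, Barthe, Gaboardi and Geumlek quantifies the improvement under four uniform mixing conditions, with a separate argument for each. We derive all four bounds from one inequality, which follows in one line by integrating the definition of differential privacy. The operator enters only through the infimum and supremum of the probability it gives to a fixed event. The proof decomposes no measures, builds no auxiliary operators and uses no theorem about divergences. It holds on arbitrary measurable spaces and for the full range of parameters.
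\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} is preserved when the output of a mechanism is processed further. Extra randomness can even strengthen the guarantee, as it does in amplification by subsampling \cite{BBG} and by iteration \cite{FMTT}. Balle, Barthe, Gaboardi and Geumlek \cite{BBGG} asked how much is gained when an $(\eps,\delta)$-DP mechanism $M$ is followed by a Markov operator $K$. Their general answer \cite[Theorem~1]{BBGG} consists of four bounds, for operators satisfying Dobrushin's condition, a hockey-stick variant of it, Doeblin's condition and ultra-mixing. That theorem is the subject of this paper. Their R\'enyi DP results on couplings and diffusions are independent of it and are not treated here.

The original proof uses different tools for the four bounds. The first rests on the contraction theorem for Csisz\'ar divergences \cite{CIRRSZ,DLM}. The second decomposes the two input distributions into overlapping mixtures and then reduces to point masses. The third splits $K$ into a constant and a residual operator and invokes advanced joint convexity \cite{BBG}. The fourth applies that argument to a family of splittings supplied by a lemma of \cite{DLM}, and takes a limit.

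Later work on strong data processing offers a more uniform route, and the shortest one we know of has three steps. One normalizes the two parts of the Hahn--Jordan decomposition of $\mu-e^\eps\nu$, where $\mu$ and $\nu$ are the input distributions (\cite{ADCb}, \cite[Lemma~1]{NGHa}). One then applies the two-point formula for the hockey-stick contraction coefficient \cite{ADCa,ADCb}, which gives the first two bounds. Finally, one compares hockey-stick divergences of different orders \cite[Proposition~1]{ZADC}. The third bound needs this comparison for $M$. The fourth needs it for $K$ as well, where it gives the non-linear contraction inequalities of \cite{ZADC,NGHb}. This route also yields sharper constants than those of \cite{BBGG}.

Section~\ref{sec:mixing} shows that the theorem needs none of these results. Fix an output event $E$, and let $a$ and $b$ be the infimum and supremum of $K(x)(E)$ over inputs $x$. The probabilities $p$ and $q$ of $E$ under two neighboring datasets satisfy
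\[
p-a\le e^\eps(q-a)+\delta(b-a)\enspace.
\]
This is the definition of DP with the interval $[0,1]$ replaced by $[a,b]$. Each mixing condition gives a linear constraint on $a$ and $b$, and each bound then follows by a few lines of arithmetic. The whole proof is in Appendix~\ref{app:proofs}.

The devices involved are familiar. Integrating over level sets is the standard way to extend DP from events to bounded functions, and tracking the oscillation of a function is the classical dual view of Dobrushin's coefficient \cite{Dob,DLM}. For the third bound we average two estimates of one probability, as in elementary treatments of subsampling \cite{Ste}, with the weight that appears in \cite{BBG,BBGG}. Naor and Vexler \cite{NV} work directly with transition probabilities to analyze a chain of two pure locally private mechanisms. The displayed inequality is itself an eventwise form of the second bound of \cite{BBGG}. Our contribution is to obtain it directly and to observe that, as long as $E$ is kept fixed, it gives all four bounds.

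\section{Background}

This section fixes the notation, which follows \cite{BBGG}. Throughout, $\eps\in[0,\infty)$ and $\delta,\gamma\in[0,1]$.

\paragraph{Markov Operators.}
Let $\bX$ and $\bY$ be measurable spaces, and let $\cP(\bX)$ be the set of probability measures on $\bX$. A Markov operator is a map $K:\bX\to\cP(\bY)$ for which $x\mapsto K(x)(E)$ is measurable whenever $E\subseteq\bY$ is an event. It sends $\mu\in\cP(\bX)$ to the measure $(\mu K)(E)=\int K(x)(E)\,\mu(dx)$.

\paragraph{Divergences.}
The hockey-stick divergence is $\divD_{e^\eps}(\mu\|\nu)=\sup_A\,(\mu(A)-e^\eps\nu(A))$, where $A$ ranges over events. The case $\eps=0$ is the total variation distance $\TV(\mu,\nu)$.

\paragraph{Differential Privacy.}
A mechanism $M$ assigns a distribution $M(D)\in\cP(\bX)$ to each dataset $D$. It is $(\eps,\delta)$-DP if
\[
M(D)(A)\le e^\eps M(D')(A)+\delta
\]
for all events $A$ and all neighboring datasets $D\simeq D'$. Its post-processing by $K$ is the mechanism $(K\circ M)(D)=M(D)K$.

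\section{Amplification From Uniform Mixing}\label{sec:mixing}

We first recall the four hypotheses and the theorem to be proved.

\begin{definition}
A Markov operator $K:\bX\to\cP(\bY)$ is called
\begin{enumerate}
\item[(1)] \emph{$\gamma$-Dobrushin} when $\TV(K(x),K(x'))\le\gamma$ for all $x,x'$;
\item[(2)] \emph{$(\gamma,\tilde\eps)$-Dobrushin} when $\divD_{e^{\tilde\eps}}(K(x)\|K(x'))\le\gamma$ for all $x,x'$;
\item[(3)] \emph{$\gamma$-Doeblin} when some $\omega\in\cP(\bY)$ satisfies $K(x)\ge(1-\gamma)\omega$ for all $x$;
\item[(4)] \emph{$\gamma$-ultra-mixing} when $K(x)\ll K(x')$ and $\frac{dK(x)}{dK(x')}\ge1-\gamma$ for all $x,x'$.
\end{enumerate}
\end{definition}

Conditions (1) and (3) go back to Dobrushin \cite{Dob} and Doeblin \cite{Doe}. Condition (4) is studied in \cite{DLM}, and condition (2) was introduced in \cite{BBGG}.

\begin{theorem}[{\cite[Theorem~1]{BBGG}}]\label{thm:mixing}
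Suppose $M$ is $(\eps,\delta)$-DP, and set
\[
\tilde\eps=\log\Bigl(1+\frac{e^\eps-1}{\delta}\Bigr)\enspace,\qquad
\eps'=\log\bigl(1+\gamma(e^\eps-1)\bigr)\enspace.
\]
Then $K\circ M$ is
\begin{enumerate}
\item[(1)] $(\eps,\gamma\delta)$-DP if $K$ is $\gamma$-Dobrushin;
\item[(2)] $(\eps,\gamma\delta)$-DP if $K$ is $(\gamma,\tilde\eps)$-Dobrushin;\footnote{For $\delta=0$ the convention in \cite{BBGG} is $\tilde\eps=\infty$. In that case we prove the conclusion with no assumption on $K$.}
\item[(3)] $\bigl(\eps',\gamma(1-e^{\eps'-\eps}(1-\delta))\bigr)$-DP if $K$ is $\gamma$-Doeblin;
\item[(4)] $(\eps',\gamma\delta e^{\eps'-\eps})$-DP if $K$ is $\gamma$-ultra-mixing.
\end{enumerate}
\end{theorem}

Each conclusion can be checked for one pair $D\simeq D'$ and one event $E\subseteq\bY$ at a time. Fix these, write $\mu=M(D)$, $\nu=M(D')$ and $f(x)=K(x)(E)$, and put
\begin{equation}\label{eq:notation}
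p=\int f\,d\mu\enspace,\qquad q=\int f\,d\nu\enspace,\qquad a=\inf f\enspace,\qquad b=\sup f\enspace.
\end{equation}
Thus $p=(\mu K)(E)$ and $q=(\nu K)(E)$ are the probabilities to be compared, and both lie in $[a,b]\subseteq[0,1]$. The privacy of $M$ is used only through the following inequality.

\begin{lemma}\label{lem:key}
If $M$ is $(\eps,\delta)$-DP, then
\begin{equation}\label{eq:key}
p-a\le e^\eps(q-a)+\delta(b-a)\enspace.
\end{equation}
\end{lemma}

The mixing of $K$ is used only through the constraints in Table~\ref{tab:mixing} (see Lemma~\ref{lem:table}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Mixing Condition & Constraint on $a$ and $b$\\ \hline
$\gamma$-Dobrushin & $b-a\le\gamma$\\
$(\gamma,\tilde\eps)$-Dobrushin, $\tilde\eps<\infty$ & $b-e^{\tilde\eps}a\le\gamma$\\
$\gamma$-Doeblin & $b-a\le\gamma$\\
$\gamma$-ultra-mixing & $a\ge(1-\gamma)b$, hence $b-a\le\gamma$
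\end{tabular}
\caption{What each mixing condition says about a single event}\label{tab:mixing}
\end{table}

Inequality \eqref{eq:key} separates two sources of amplification. A short interval $[a,b]$ shrinks the additive term. A positive lower endpoint $a$ is probability that $E$ receives whatever the input, and the factor $e^\eps$ does not act on it. The table also shows that Doeblin's condition is used no more fully than Dobrushin's. As a result the proof gives slightly more than the theorem asks for.

\begin{corollary}\label{cor:more}
Part (3) of Theorem~\ref{thm:mixing} holds for every $\gamma$-Dobrushin operator. Part (4) holds with $\eps'$ replaced, in both parameters, by $\eps''=\eps-\log(1+(1-\gamma)(e^\eps-1))\le\eps'$.
\end{corollary}

These refinements can also be deduced from \cite{ZADC,NGHb}, and we record them only because they require no further work. The first one covers operators for which Doeblin's condition gives nothing.

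\begin{example}[Forced Move]
Let $\bX=\bY=\{1,\dots,m\}$ with $m\ge3$, and let $K(x)$ be uniform on the points other than $x$. Since $K(x)(\{x\})=0$ for every $x$, this operator is $\gamma$-Doeblin only for $\gamma=1$. It is $\gamma$-Dobrushin with $\gamma=1/(m-1)$, so the conclusion of part (3) holds with this value.
\end{example}

\section{Conclusion}

The four bounds on amplification by uniform mixing follow from the definition of DP, rescaled to the range of $x\mapsto K(x)(E)$. Any other assumption on $K$ that constrains this range can be inserted into Lemma~\ref{lem:key} in the same way. The method gives no amplification for additive Gaussian noise on $\mathbb{R}^d$, where a half-space has $a=0$ and $b=1$. Such operators call for geometric information about the inputs, as in the coupling arguments of \cite{FMTT,BBGG}.

\appendix
\section{Proofs for Section~\ref{sec:mixing}}\label{app:proofs}

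We keep the notation \eqref{eq:notation}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $f(x)-a=\int_a^b\mathbf{1}[f(x)>s]\,ds$, exchange the order of integration, and apply the definition of DP to each event $\{f>s\}$:
\[
p-a=\int_a^b\mu(f>s)\,ds\le\int_a^b\bigl(e^\eps\nu(f>s)+\delta\bigr)\,ds=e^\eps(q-a)+\delta(b-a)\enspace.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:table}
Each condition in Table~\ref{tab:mixing} implies the constraint listed beside it.
\end{lemma}

\begin{proof}
Evaluated at $E$, the first, second and fourth conditions give, respectively,
\[
f(x)-f(x')\le\gamma\enspace,\qquad f(x)-e^{\tilde\eps}f(x')\le\gamma\enspace,\qquad f(x)\ge(1-\gamma)f(x')
\]
for all $x,x'$. Now take suprema and infima. In the last case we also get $b-a\le\gamma b\le\gamma$. Under Doeblin's condition, $K(x)-(1-\gamma)\omega$ is a non-negative measure of mass $\gamma$. Hence $f-(1-\gamma)\omega(E)$ takes values in $[0,\gamma]$, and $b-a\le\gamma$.
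\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $u=e^\eps-1\ge0$ and $\beta=e^{\eps'-\eps}=\frac{1+\gamma u}{1+u}\in(0,1]$. Rearranged, \eqref{eq:key} reads
\begin{equation}\label{eq:rearranged}
p+ua\le e^\eps q+\delta(b-a)\enspace.
\end{equation}
In each part we use the corresponding row of Table~\ref{tab:mixing}.

\medskip\noindent(1) Since $ua\ge0$ and $b-a\le\gamma$, \eqref{eq:rearranged} gives $p\le e^\eps q+\gamma\delta$.

\medskip\noindent(2) If $\delta=0$, then \eqref{eq:rearranged} gives $p\le e^\eps q$. Otherwise $u=\delta(e^{\tilde\eps}-1)$, and \eqref{eq:rearranged} gives
\[
p\le e^\eps q+\delta(b-e^{\tilde\eps}a)\le e^\eps q+\gamma\delta\enspace.
\]

\noindent(3) Average \eqref{eq:key} and the trivial bound $p-a\le b-a$, with weights $\beta$ and $1-\beta$:
\[
p-a\le e^{\eps'}(q-a)+\bigl(1-\beta(1-\delta)\bigr)(b-a)\enspace.
\]
Since $e^{\eps'}a\ge a$ and $b-a\le\gamma$, we get $p\le e^{\eps'}q+\gamma(1-\beta(1-\delta))$.

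\medskip\noindent(4) Insert $a\ge(1-\gamma)b\ge(1-\gamma)p$ and $b-a\le\gamma$ into \eqref{eq:rearranged}:
\begin{equation}\label{eq:ultra}
\bigl(1+(1-\gamma)u\bigr)\,p\le e^\eps q+\gamma\delta\enspace.
\end{equation}
The factor on the left is at least $1/\beta$, because $(1+\gamma u)(1+(1-\gamma)u)\ge1+u$. Hence $p\le e^{\eps'}q+\beta\gamma\delta$.

\medskip\noindent As $D\simeq D'$ and $E$ were arbitrary, these are the four claimed guarantees.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
The only property of $K$ used in part (3) was $b-a\le\gamma$. For the second claim, divide \eqref{eq:ultra} by the factor on its left, which equals $e^{\eps-\eps''}$ and was shown above to be at least $e^{\eps-\eps'}$.
\end{proof}

\end{document}
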